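# Stationary but Ill-Posed: SGFlow and the Curvature Cost of Debiasing Eulerian Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

SGFlow learns a flow map from scratch, and the true map is provably a stationary point of its updates. For Meanflow, stationarity has since been upgraded to convergence in function space. We show that SGFlow admits no such upgrade. Take a Gaussian base, any compactly supported data, and any smooth initialization with an inexact velocity. After a generic smooth local perturbation, the $L^2$ training equation has no solution on any time interval.

We trace this to *debiasing*, the cancellation of velocity errors to first order. Consider any smooth, nondegenerate per-sample Eulerian loss that achieves this cancellation pointwise for every conditional law. In dimension $d\ge2$, there are models arbitrarily near the true map where its negative curvature at frequency $N$ is at least of order $N$. The order is $N^2$ unless the loss weights its residual by a specific expression in the inverse and determinant of the Jacobian. Both orders are attained. Outside this class, reversing one sign in the SGFlow update preserves debiasing and makes the update monotone for each fixed velocity estimate.

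## 1 Introduction

Flow maps replace the numerical integration of a generative ODE with a few network evaluations (Song et al., 2023; Boffi et al., 2025; Geng et al., 2025). Training them from scratch is delicate because their defining equation contains an unknown velocity. Most methods substitute a sample or a model estimate and stop some of the gradients.

SGFlow (Goldstein et al., 2026) stops only the gradient through its velocity estimate, and subtracts a correction term from a squared residual. Its authors prove that its stationary points are those of the ideal loss that knows the velocity. Later work proves convergence in function space for objectives that also detach the model's derivatives (Shen et al., 2026; Nath et al., 2026). Can SGFlow, or a better loss built on the same principle, have such a guarantee?

We study population training with a Gaussian base and compactly supported data, and show that:

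- Whenever the initial velocity is inexact, the function-space dynamics of SGFlow generically have no solution (Theorem 1).
- In dimension $d\ge2$, every nondegenerate debiased Eulerian loss, as defined in Section 4, has unbounded negative curvature arbitrarily near the true map (Theorem 2a).
- Unless such a loss uses a particular inverse-Jacobian weight, this curvature is quadratic in the frequency and training is ill-posed (Theorem 2b, c).
- A loss with that weight has at most linear negative curvature, and is convex when $d=1$ (Theorem 3).
- An update outside the class, using two Jacobian-vector products (JVPs), is debiased and is monotone for each fixed velocity (Theorem 4).

Table 1 collects the trade-offs.

| Method | Debiased | Inverse-free | Detaches only the velocity | Worst negative curvature near the truth |
|---|:-:|:-:|:-:|---|
| Plug-in squared residual | ✗ | ✓ | ✓ | none |
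| SGFlow | ✓ | ✓ | ✓ | order $N^2$ |
| Determinant loss (this work) | ✓ | ✗ | ✓ | order $N$ if $d\ge2$, none if $d=1$ |
| Sign-reversed update (this work) | ✓ | ✓ | ✗ | none (monotone) |

**Table 1: The cost of debiasing.** Curvature is measured along perturbations of frequency at most $N$ that leave the velocity estimate unchanged.

## 2 Background

Let $X_0\sim\mathcal N(0,I_d)$, let $X_1$ be independent of $X_0$ with compact support, and set $X_t=(1-t)X_0+tX_1$. For $t<1$, the density $q_t$ is smooth and positive. The velocity $v(t,x)=\mathbb E[\dot X_t\mid X_t=x]$ is smooth, as is the conditional expectation of any smooth function of $\dot X_t$. The true flow map $f^*$ satisfies
$$\partial_tf^*+(\partial_xf^*)v=0,\qquad f^*(u,u,x)=x,\qquad \det\partial_xf^*>0 .$$

A *model* is a smooth function $\tilde f(t,u,x)$. It defines a map, a velocity estimate and a velocity error:
$$f=x+(u-t)\tilde f,\qquad \hat v(t,x)=\tilde f(t,t,x),\qquad e=\hat v-v .$$
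We use the operators
$$D=\partial_t+v\cdot\nabla_x,\qquad E=e\cdot\nabla_x,\qquad \hat D=D+E .$$

The time sampler has a component with positive density on the diagonal $t=u$, and a smooth positive density $\rho$ on $0<t<u<1$. Write
$$z=(t,u,x),\qquad \mathcal O=\{0<t<u<1\}\times\mathbb R^d,\qquad \omega(z)=\rho(t,u)q_t(x).$$
Inner products, unlabelled norms of functions, and the adjoints $D^*,E^*$ refer to $L^2(\mathcal O,\omega)$. Throughout, $B$ is an open ball centered at $z_0=(t_0,u_0,x_0)$ with closure in $\mathcal O$.

**Background on SGFlow.** Put $p=\partial_tf$, $J=\partial_xf$, $\xi=\dot X_t$ and $w=\mathrm{SG}[\hat v]$, where SG is the stopgrad. SGFlow differentiates
$$\ell_{\rm sg}=|p+J\xi|^2-|J(\xi-w)|^2 .$$
The conditional variances of the two terms cancel, leaving
$$\mathbb E[\ell_{\rm sg}\mid X_t]=|Df|^2-|Ef|^2. \tag{1}$$
Thus the velocity error enters only at second order. In the plug-in loss $|p+Jw|^2$ it enters at first order.

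**Training in function space.** We let $\tilde f$ follow the negative update in $L^2$ of the sampling law, with training time $\tau$. This space splits into diagonal and off-diagonal parts. On the diagonal the update is flow matching, so $e_\tau=\exp(-2\tau)e_0$. On $\mathcal O$, (1) gives
$$\partial_\tau f=-2(u-t)^2\,(D^*D-E_\tau^*E_\tau)f. \tag{2}$$
A *weak solution on $(0,T)\times B$* is a square-integrable function satisfying (2) and its initial condition in the sense of distributions. We impose no boundary conditions, so nonexistence holds however they are chosen.

## 3 The SGFlow Dynamics Are Ill-Posed

> **Theorem 1.** Take any model, with map $f_0$, such that $e_0(t_0,x_0)\ne0$. For a residual (hence dense) set of $\phi$ in the Fréchet space of smooth functions supported in $\bar B$, equation (2) with initial value $f_0+\phi$ has no weak solution on $(0,T)\times B$ for any $T>0$.

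The proof is in Appendix A.1. The theorem applies to perturbations of the zero initialization, where $e_0=-v$. It also applies arbitrarily near the true map.

**Intuition.** The first term of (2) diffuses along trajectories. The second is a backward heat equation in the direction $e$. A ripple that is constant along trajectories escapes the first term, while the second amplifies it at a rate proportional to its squared frequency. The velocity error decays only at a fixed rate, which is too slow to protect the high frequencies.

**Gaussian example.** Two parameters suffice to see the mechanism in closed form. For this example only, take unbounded data $X_1\sim\mathcal N(\mu,\lambda^2)$ with $d=1$ and $\lambda>0$. Set $s_t^2=(1-t)^2+t^2\lambda^2$ and $\zeta=(x-t\mu)/s_t$. Then $D\zeta=0$ and $f^*=u\mu+s_u\zeta$.

Let $\psi_n$ be the orthonormal Hermite polynomial of degree $n\ge2$. Consider the well-specified model
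$$\tilde f=\tilde f^*+\beta s_t+\theta\,(u-t)\psi_n(\zeta).$$
Since $e=\beta s_t$ and $\psi_n'=\sqrt n\,\psi_{n-1}$,
$$Df=\beta\,\partial_t[(u-t)s_t]-2\theta(u-t)\psi_n,\qquad Ef=\beta\big(s_u+\theta(u-t)^2\sqrt n\,\psi_{n-1}\big).$$
Let $A=\mathbb E(\partial_t[(u-t)s_t])^2>0$ and $m_j=\mathbb E(u-t)^j$, with expectations over the whole time sampler. By (1), the objective is
$$A\beta^2+4m_2\theta^2-\mathrm{SG}[\beta]^2\big(\mathbb Es_u^2+nm_4\theta^2\big).$$
Training follows $\dot\beta=-2A\beta$ and $\dot\theta=(2nm_4\beta^2-8m_2)\theta$. Therefore
$$\theta_\tau=\theta_0\exp\Big(\frac{nm_4\beta_0^2}{2A}\big(1-\exp(-4A\tau)\big)-8m_2\tau\Big).$$
The ideal loss $A\beta^2+4m_2\theta^2$ does not depend on $n$. SGFlow eventually converges for each $n$, but when $\beta_0\neq0$ it first amplifies $\theta$ by a factor exponential in $n$.

## 4 Can a Different Loss Fix Things?

### 4.1 Debiased Eulerian losses

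An *Eulerian loss* is any smooth scalar function $\ell(z,y;p,J,w,\xi)$, evaluated at $y=f(z)$ and at $p,J,w,\xi$ as above. It need only be defined for $J$ in an open set $\mathcal U$ containing the true Jacobians. The objective used on the diagonal is arbitrary.

We call $\ell$ *inverse-free* if it is defined and real analytic in $(p,J)$ for all $p$ and all matrices $J$, including singular ones. Polynomial losses are examples.

> **Definition.** The loss $\ell$ is *debiased* if, for all $z,y$, all $J\in\mathcal U$, and every finitely supported law $\nu$, whose mean we denote by $v$,
> $$\int\nabla_{(p,J)}\ell(z,y;-Jv,J,w,\xi)\,\nu(d\xi)=O(|w-v|^2)\quad\text{as }w\to v. \tag{3}$$

In words, wherever the transport equation $p+Jv=0$ holds, the expected gradient sent to the model's derivatives vanishes to first order in the velocity error. SGFlow is debiased by (1).

The *residual weight* of $\ell$ is the symmetric matrix
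$$H(z,y,J,w)=\partial_p^2\ell(z,y;-Jw,J,w,w).$$
Let $y_0,J_0,v_0$ be the values of $f^*,\partial_xf^*,v$ at $z_0$. The loss is *nondegenerate at $z_0$* if $H(z_0,y_0,J_0,v_0)\ne0$. This excludes, for instance, the zero loss. SGFlow has $H=2I$.

Let $\bar\ell=\mathbb E[\ell\mid X_t=x]$, and let $\nabla$ denote the gradient in $(t,x)$. At a given model, define
$$Q(h)=\frac{d^2}{ds^2}\Big|_{s=0}\int_B\omega\,\bar\ell[f+sh]\,dz,$$
$$\kappa(N)=\sup\{-Q(h):\ h\in C_c^\infty(B;\mathbb R^d),\ \|h\|=1,\ \|\nabla h\|\le N\}.$$
We call $\kappa(N)$ the *negative curvature at frequency $N$*. It is bounded above for any weakly convex objective, and it is $O(N^2)$ for every Eulerian loss. The perturbations $h$ do not change $\hat v$, so $\kappa$ is the same whether or not the velocity is detached.

With $Z=(p,J)$, the analogue of (2) is
$$\partial_\tau f=(u-t)^2\big[\omega^{-1}\operatorname{div}_{t,x}(\omega\,\partial_Z\bar\ell)-\partial_y\bar\ell\,\big]. \tag{4}$$
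A *$W^{m,\infty}$ solution* consists of any smooth path $\hat v_\tau$ starting at $\hat v$, and a continuous $f$ on $[0,T]\times\bar B$ satisfying (4) in distributions. We require $f(\tau)$ to be uniformly bounded in $W^{m,\infty}(B)$, with Jacobians in a compact subset of $\mathcal U$.

### 4.2 The lower bound

A property holds *arbitrarily near the truth* if it holds along a sequence of models for which $\tilde f-\tilde f^*$ and all its derivatives tend uniformly to zero.

> **Theorem 2.** Let $\ell$ be a debiased Eulerian loss that is nondegenerate at $z_0$.
>
> **(a)** If $d\ge2$, then $\liminf_{N\to\infty}\kappa(N)/N>0$ arbitrarily near the truth.
>
> **(b)** In any dimension, $\liminf_{N\to\infty}\kappa(N)/N^2>0$ arbitrarily near the truth, unless there is a constant symmetric matrix $C$ with
> $$H(z_0,y_0,J,v_0)=\det J\;J^{-\top}CJ^{-1}\quad\text{for all $J$ near }J_0. \tag{5}$$
> This exception cannot occur if $\ell$ is inverse-free.
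>
> **(c)** Outside the exception (5), the models in (b) can be chosen with the following property. For every integer $m\ge2$, there are $\phi$ supported in $B$, of arbitrarily small $W^{m,\infty}$ norm, such that (4) has no $W^{m,\infty}$ solution starting from $f+\phi$ for any $T>0$.

The proof is in Appendices A.2–A.5.

**Intuition.** Debiasing forces a cross term between the residual and the velocity error, with coefficient $HJ$. A perturbation that is almost constant along trajectories changes $J$ greatly and the residual very little. The cross term then dominates unless $HJ$ is insensitive to $J$. In one dimension we can arrange this by taking $H=1/J$. In higher dimensions, the symmetry of the Hessian $H$ forbids it.

### 4.3 The bound is attained

On $\mathcal U=\{\det J>0\}$, define
$$\ell_{\det}=\det J\,\big(|J^{-1}p+\xi|^2-|\xi-w|^2\big).$$
This is the SGFlow loss with both norms taken in the metric $\det J\,(JJ^\top)^{-1}$.

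> **Theorem 3.** The loss $\ell_{\det}$ is debiased and nondegenerate everywhere. At every model with $\det\partial_xf>0$ on $\bar B$, it satisfies $\kappa(N)\le C_fN$ for a constant $C_f$. If $d=1$, its conditional mean is convex in $(p,J)$, so $\kappa(N)\le0$.

The proof is in Appendix B.1. Thus the order $N$, the restriction $d\ge2$, and the exception in Theorem 2 are all necessary.

## 5 Reversing One Sign

The lower bound concerns scalar losses in which only the velocity is detached. It can be avoided by making the update non-conservative even at fixed velocity. Define
$$G_\pm(f,h)=2\langle Df,\hat Dh\rangle\pm2\langle\hat Df,Eh\rangle .$$
Expanding $\hat D=D+E$ shows that $G_-$ is the off-diagonal first variation of SGFlow. We use $G_+$ instead.

**Computation.** With the two JVPs $R=p+J\xi$ and $\hat R=p+Jw$, differentiate
$$2\,\mathrm{SG}[R]\cdot\hat R+2\,\mathrm{SG}[\hat R]\cdot(\hat R-R).$$
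The update is affine in $\xi$, and its expectation on $\mathcal O$ is $G_+$. On the diagonal it is the flow matching update.

> **Theorem 4.** The update $G_+$ agrees with the gradient of $\|Df\|^2$ when $e=0$. It is debiased and monotone, in the sense that for $h\in C_c^\infty(\mathcal O;\mathbb R^d)$,
> $$G_+(f^*,h)=2\langle Ef^*,Eh\rangle,\qquad G_+(f+h,h)-G_+(f,h)=2\|\hat Dh\|^2. \tag{6}$$
> Suppose further that the velocity is trained separately, with $e_\tau=\exp(-2\tau)e_0$ smooth, and that $M=\|(u-t)E_0^*E_0f^*\|<\infty$. Then:
>
> **(a)** In any linear model $\tilde f=\tilde f^*+\sum_{i\le n}\theta_i\phi_i$ on $\mathcal O$, with orthonormal $\phi_i\in C_c^\infty(\mathcal O;\mathbb R^d)$, training satisfies $|\theta_\tau|\le|\theta_0|+M/2$ and $\theta_\tau\to0$.
>
> **(b)** Whenever $\|\tilde f_0-\tilde f^*\|<\infty$, the function-space dynamics have a global weak solution with $\|\tilde f_\tau-\tilde f^*\|\le\|\tilde f_0-\tilde f^*\|+M/2$ for almost every $\tau$.

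The proof is in Appendix B.2. In the Gaussian example, the new update gives $\dot\theta=-(2nm_4\beta^2+8m_2)\theta$. The velocity error now damps the modes that it previously amplified.

## 6 Related work

*Stopgrad dynamics.* The closest results are those of Shen et al. (2026) and Nath et al. (2026). They solve the function-space dynamics of Meanflow and of related objectives with detached model derivatives, and prove convergence. Nath et al. also construct initializations for which finite steps diverge, although the continuous flow converges. Our obstruction is already present in continuous time, and it covers a whole class of losses. It is consistent with the stationarity theorem of Goldstein et al. (2026), since the negative term in (1) vanishes when the velocity is exact.

*Debiasing.* Condition (3) is a pointwise form of Neyman orthogonality (Chernozhukov et al., 2018; Foster and Syrgkanis, 2023). Subtracting an estimated variance from a sampled squared residual also appears in Bellman residual minimization (Antos et al., 2008). Baird (1995) gave a classical example of divergent stopgrad training. The first step of Lemma 1 is a form of Osband's principle (Osband, 1985).

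*Analytic tools.* Proving ill-posedness with oscillatory test functions goes back to Lax (1957) and Mizohata (1961). Kichenassamy (1997) studies a related nonexistence phenomenon for the Perona–Malik equation. Lemma 3(i) exhibits a failure of the Legendre–Hadamard condition. Theorem 3 uses polyconvexity (Ball, 1977) and the convexity of kinetic energy in density and momentum (Benamou and Brenier, 2000). These tools are classical. Our contribution is to show that debiasing forces the instability, and to determine its optimal order.

## 7 Discussion and Limitations

**Finite networks.** The nonexistence results concern population training in $L^2$. They do not imply that a given network diverges, since its parameterization may suppress high frequencies. The Gaussian example shows what can remain at finite capacity: eventual convergence after a very large excursion.

**The class of losses.** Condition (3) is required pointwise and for all finitely supported conditional laws. Theorem 2 does not cover losses that are correct only for special data, or only after integration by parts. Nor does it cover Lagrangian losses, higher derivatives, or detached model derivatives.

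**Strength of the conclusions.** The constants in Theorem 2 depend on the model and may vanish as it approaches the truth. For losses satisfying (5) with $d\ge2$, we prove unbounded negative curvature but not nonexistence. We have not tested the sign-reversed update empirically.

## A Proofs of the Lower Bounds

### A.1 Theorem 1

Write (2) as $\partial_\tau f=\mathcal A_\tau f$. Let $P=\partial_\tau+\mathcal A_\tau^\top$, with the transpose taken for Lebesgue measure. A weak solution satisfies
$$\int f(0)\psi(0)\,dz=-\iint f\,P\psi\,dz\,d\tau\qquad\text{for all scalar }\psi\in C_c^\infty([0,T)\times B). \tag{7}$$

**An unstable phase.** Let $k=e_0(t_0,x_0)$, $k_0=-k\cdot v(t_0,x_0)$ and $\varphi=k_0t+k\cdot x$. The principal part of $\mathcal A_\tau^\top$ is $2(u-t)^2(D^2-E_\tau^2)$. With $s=N^2\tau$, we get
$$P\big[\exp(iN\varphi)\,b(s,z)\big]=N^2\exp(iN\varphi)\big(\partial_s+\lambda+N^{-1}\mathcal B_1+N^{-2}\mathcal B_2\big)b,$$
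where
$$\lambda(\tau,z)=2(u-t)^2\big[(k\cdot e_\tau)^2-(k_0+k\cdot v)^2\big].$$
Here $\mathcal B_1,\mathcal B_2$ are differential operators in $z$ with coefficients smooth in $(\tau,z)$. The function $\lambda_0=\lambda(0,\cdot)$ is positive at $z_0$. Fix a real, nonzero $\chi\in C_c^\infty(B)$ on whose support $\lambda_0$ is bounded below by a positive constant.

**Approximate adjoint solutions.** Fix an integer $L$. Substitute $\tau=s/N^2$ and Taylor expand the coefficients at $\tau=0$. The operator in parentheses becomes
$$\partial_s+\lambda_0+\sum_{j=1}^LN^{-j}\mathcal Q_j+N^{-L-1}\mathcal R_N .$$
The coefficients of $\mathcal Q_j$ are polynomial in $s$. Those of $\mathcal R_N$ are bounded by a fixed polynomial in $s$, uniformly for $N\ge1$ and $0\le s\le N^2T$.

Set $b_0=\chi\exp(-\lambda_0s)$ and solve recursively
$$(\partial_s+\lambda_0)b_j=-\sum_{i=1}^j\mathcal Q_ib_{j-i},\qquad b_j(0,\cdot)=0 .$$
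By induction, $b_j$ is $\exp(-\lambda_0s)$ times a polynomial in $s$ whose coefficients are smooth and supported in $\operatorname{supp}\chi$. Hence $b_j$ and its derivatives decay exponentially in $s$.

Let $\psi_N$ be $\exp(iN\varphi)\sum_{j\le L}N^{-j}b_j$, multiplied by a fixed cutoff in $\tau$ that equals $1$ near $0$ and vanishes near $T$. The error from the cutoff is exponentially small. Therefore $\psi_N(0)=\chi\exp(iN\varphi)$ and $\sup|P\psi_N|=O(N^{1-L})$.

By (7), any weak solution starting from $f_0+\phi$ satisfies
$$|I_N(\phi)|\le C_{L,T}N^{1-L}\|f\|_{L^2((0,T)\times B)},\qquad I_N(\phi):=\int\chi\exp(iN\varphi)(f_0+\phi)\,dz. \tag{8}$$
The constant does not depend on $\phi$.

**Genericity.** Let $F_n$ be the set of $\phi$ with $|I_N(\phi)|\le nC_{L,1/n}N^{1-L}$ for all $L,N\ge1$. This set is closed. By (8), every $\phi$ admitting a solution lies in some $F_n$.

Suppose $F_n$ has an interior point $\phi$. Then it contains a $C^m$ ball around $\phi$ for some $m$. For a unit vector $a$ and large $N$, it therefore contains
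$$\phi_N=\phi+N^{-m-1}\chi a\cos(N\varphi).$$
Direct computation gives $|I_N(\phi_N)-I_N(\phi)|\sim\frac12N^{-m-1}\int\chi^2$. The definition of $F_n$ with $L=m+3$ bounds the same quantity by $O(N^{-m-2})$, a contradiction. So each $F_n$ is nowhere dense, and Baire's theorem finishes the proof. ∎

### A.2 Lemma: debiasing fixes the cross term

Change variables to the residual $r=p+Jw$, and write
$$\Lambda(z,y;r,J,w,\xi)=\ell(z,y;r-Jw,J,w,\xi),\qquad K=HJ.$$
We write $K'[P]$ for the derivative of $K$ with respect to $J$ in the direction of a matrix $P$.

**Lemma 1.** *If $\ell$ is debiased, then at $r=0$,*
$$\partial_r\Lambda=K(\xi-w),\qquad\partial_J\Lambda=0 .$$

*Proof.* Fix $z,y,J$ and put $\Phi(r,w,\xi)=\nabla_{(r,J)}\Lambda$. Condition (3) gives
$$\int\Phi(J(w-v),w,\xi)\,\nu(d\xi)=O(|w-v|^2). \tag{9}$$
In particular, $F(\eta)=\Phi(0,w,w+\eta)$ has mean zero under every centered, finitely supported law. A point mass gives $F(0)=0$. Two-point laws give $sF(\eta)+F(-s\eta)=0$ for $s>0$. Dividing by $s$ and letting $s\to0$ shows that $F$ is linear. Thus $\Phi(0,w,\xi)=A(w)(\xi-w)$, with $A$ smooth.

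Now take $\nu=\delta_v$ and $w=v+e$ in (9). The terms linear in $e$ give
$$A(v)=\partial_r\Phi(0,v,v)\,J .$$
The component of $A$ belonging to $\partial_r\Lambda$ is therefore $HJ$, which is the first claim.

It follows that $\partial_r\Lambda=0$ for every $J$ when $r=0$ and $\xi=w$. Hence $\partial_J\partial_r\Lambda=0$ there, and the component of $A$ belonging to $\partial_J\Lambda$ vanishes. ∎

Suppose $\hat Df=0$ on the support of $h$. By Lemma 1, the $JJ$ and $Jy$ blocks of the Hessian of $\Lambda$ vanish there. Since $\mathbb E[\xi-\hat v\mid X_t]=-e$,
$$Q(h)=\int\omega\Big[(\hat Dh)^\top B_2\hat Dh-2(\hat Dh)^\top K'[\partial_xh]\,e+(\hat Dh)^\top B_1h+h^\top B_0h\Big]dz, \tag{10}$$
where $B_0,B_1,B_2$ are smooth matrix functions of $z$.

### A.3 Lemma: self-consistent models near the truth

**Lemma 2.** *Let $\eta(t,x)$ be a smooth vector field with compact support in $(0,1)\times\mathbb R^d$. For $(\epsilon,J_1)$ near $(0,J_0)$ there is a model with*
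$$e=\epsilon\eta,\qquad f(z_0)=y_0,\qquad\partial_xf(z_0)=J_1,\qquad\hat Df=0\text{ near }z_0 .$$
*As $(\epsilon,J_1)\to(0,J_0)$, the difference $\tilde f-\tilde f^*$ and all its derivatives tend uniformly to zero.*

*Proof.* Let $Y(t,x)$ be the position at time $t_0$ of the trajectory of $v+\epsilon\eta$ through $(t,x)$. Near $z_0$, define
$$g=f^*(t_0,u,Y)+(J_1-J_0)(Y-x_0).$$
Then $\hat Dg=0$. Moreover, $g$ depends smoothly on $(\epsilon,J_1)$ and equals $f^*$ at $(0,J_0)$. Take
$$f=f^*+\chi_0\,(g-f^*)+\epsilon\,(u-t)\,\chi_1(u-t)\,\eta(t,x).$$
Here $\chi_0$ is a cutoff with small support in $B$ that equals $1$ near $z_0$. The cutoff $\chi_1$ satisfies $\chi_1(0)=1$ and has support so small that the last term vanishes on $B$. This model has all the stated properties. ∎

### A.4 Lemma: two kinds of unstable perturbation

**Lemma 3.** *Let $a,a',b,k\in\mathbb R^d$ with $|k|=1$.*

*(i) Suppose $a^\top K'[ak^\top]b\ne0$ at $(z_0,y_0,J_1,v_0)$. Take $\eta(t_0,x_0)=b$ in Lemma 2. Then $\liminf\kappa(N)/N^2>0$ for all small $\epsilon>0$.*

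*(ii) Suppose $a^\top K'[a'k^\top]b\ne a'^\top K'[ak^\top]b$ at $(z_0,y_0,J_0,v_0)$. Take $J_1=J_0$, and $\eta=(t-t_0)b$ near $(t_0,x_0)$. Then $\liminf\kappa(N)/N>0$ for all small $\epsilon>0$.*

*Proof.* In both parts, $\chi$ is a nonzero smooth bump supported sufficiently near $z_0$. We construct $h_n$, for a real parameter $n\to\infty$, such that $\|h_n\|$ has a positive limit and $\|\nabla h_n\|=O(n)$. It then suffices to estimate $Q(h_n)$ and take $n$ proportional to $N$.

**(i)** By continuity, $a^\top K'[ak^\top]e\ne0$ at $z_0$ for small $\epsilon>0$. Let $\varphi=k_0t+k\cdot x$ and
$$S=(\hat D\varphi)^2\,a^\top B_2a-2(\hat D\varphi)\,a^\top K'[ak^\top]e .$$
Choose $k_0$ so that $\hat D\varphi(z_0)$ is small and has the sign of $a^\top K'[ak^\top]e$. Then
$$S(z_0)=\partial_Z^2\bar\ell\,[a\nabla\varphi^\top,a\nabla\varphi^\top]\big|_{z_0}<0. \tag{11}$$
For $h_n=\chi a\cos(n\varphi)$, formula (10) gives
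$$Q(h_n)=\frac{n^2}2\int\omega\chi^2S\,dz+o(n^2).$$
The integral is negative when the support of $\chi$ is small.

**(ii)** Let $\varphi=k\cdot Y$, so that $\hat D\varphi=0$ and $\nabla_x\varphi(z_0)=k$. Set
$$h_n=\chi\,(a\cos n\varphi+a'\sin n\varphi).$$
Then $\hat Dh_n=(\hat D\chi)(a\cos n\varphi+a'\sin n\varphi)$ is bounded, while
$$\partial_xh_n=n\chi\,(a'\cos n\varphi-a\sin n\varphi)\nabla_x\varphi^\top+O(1).$$
Only the cross term in (10) can grow with $n$. Define
$$g=\omega\big(a^\top K'[a'\nabla_x\varphi^\top]e-a'^\top K'[a\nabla_x\varphi^\top]e\big).$$
Averaging the oscillations and integrating by parts gives
$$Q(h_n)=-n\int\chi(\hat D\chi)g\,dz+o(n)=\frac n2\int\chi^2\big(\hat Dg+g\operatorname{div}_x\hat v\big)dz+o(n).$$
At $z_0$ we have $e=0$ and $\hat De=\epsilon b$. Hence $g(z_0)=0$ and
$$\hat Dg(z_0)=\epsilon\,\omega(z_0)\big(a^\top K'[a'k^\top]b-a'^\top K'[ak^\top]b\big)\ne0 .$$
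Replacing $a'$ by $-a'$ if necessary makes this negative. The last integral is then negative when the support of $\chi$ is small. ∎

### A.5 Theorem 2

In parts (a) and (b), we fix $(z,y,w)=(z_0,y_0,v_0)$ and regard $H$ and $K$ as functions of $J$.

**Part (a).** Suppose neither part of Lemma 3 applies at $J_0$. For all $k$ and $b$, the bilinear form $(a,a')\mapsto a^\top K'[a'k^\top]b$ is then both alternating and symmetric, so it is zero. Rank-one matrices span all matrices, so $K'=0$ at $J_0$.

The matrix $J^\top K=J^\top HJ$ is symmetric for every $J$. Differentiating at $J_0$ in the direction $ak^\top$ shows that $k\,(K^\top a)^\top$ is symmetric. Thus $K^\top a$ is parallel to every unit vector $k$. Since $d\ge2$, this forces $K=0$. As $J_0$ is invertible, $H(J_0)=0$, contradicting nondegeneracy.

Hence one part of Lemma 3 applies. Letting $\epsilon\to0$ proves (a).

**Part (b).** If Lemma 3(i) applies along a sequence $J_1\to J_0$, the bound follows by choosing a sufficiently small $\epsilon$ for each $J_1$. Otherwise, on some ball of invertible matrices around $J_0$,
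$$a^\top K'[ak^\top]b=0\quad\text{for all }a,b,k. \tag{12}$$

Define the symmetric matrix $C(J)=J^\top HJ/\det J$. Then $K=\det J\,J^{-\top}C$, and
$$K'[P]=\det J\;J^{-\top}\big(\operatorname{tr}(J^{-1}P)\,C-P^\top J^{-\top}C+C'[P]\big).$$
Substitute $a=J\alpha$ and $P=J\alpha k^\top$ in (12). The first two terms cancel, leaving $\alpha^\top C'[J\alpha k^\top]b=0$.

For fixed $k$, the trilinear form $T(\alpha,\beta,\gamma)=\beta^\top C'[J\alpha k^\top]\gamma$ is therefore antisymmetric in its first two arguments. It is symmetric in its last two. Consequently,
$$\begin{aligned}T(\alpha,\beta,\gamma)&=-T(\beta,\alpha,\gamma)=-T(\beta,\gamma,\alpha)=T(\gamma,\beta,\alpha)\\&=T(\gamma,\alpha,\beta)=-T(\alpha,\gamma,\beta)=-T(\alpha,\beta,\gamma).\end{aligned}$$
So $T=0$ and $C'=0$ on the ball, which is (5).

Finally, suppose $\ell$ is inverse-free and (5) holds. By analyticity,
$$\det J\cdot H(J)=\operatorname{adj}(J)^\top C\operatorname{adj}(J)\quad\text{for all }J .$$
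For a unit vector $k$, the matrix $J=I-kk^\top$ has determinant $0$ and adjugate $kk^\top$. Hence $k^\top Ck=0$ for all $k$. So $C=0$, again contradicting nondegeneracy.

**Part (c).** Take a model from Lemma 3(i), with its linear phase $\varphi$. Write $\partial=k\cdot\nabla_x$, so that $\partial\varphi=1$. Indices $\alpha,\beta$ now range over the coordinates $(t,x)$ and are summed when repeated.

Let $A^{\alpha\beta}=(u-t)^2\partial_{Z_\alpha}\partial_{Z_\beta}\bar\ell$, and let $A_0^{\alpha\beta}$ be its value for this model at $z_0$. By (11), the symmetric matrix $\varphi_\alpha\varphi_\beta A_0^{\alpha\beta}$ has a unit eigenvector $a$ with eigenvalue $-\lambda<0$.

*The perturbation.* Choose disjoint balls compactly contained in $B$, with centers $z_j\to z_0$ and radii $r_j\to0$, $r_j<1$, that do not contain $z_0$. Fix a nonzero bump $\chi$ in the unit ball. Put $\chi_j=\chi((z-z_j)/r_j)$, $N_j=r_j^{-3}$, and
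$$\phi=\delta\sum_jN_j^{-m}\chi_j\,a\sin\big(N_j\varphi-(m-1)\pi/2\big),\qquad\delta>0.$$
Then $\|\phi\|_{W^{m,\infty}}=O(\delta)$, and both $\phi$ and $\nabla\phi$ vanish at $z_0$.

Suppose a $W^{m,\infty}$ solution exists. By the Arzelà–Ascoli theorem, its $z$-derivatives of order at most $m-1$ are jointly continuous. The function $g=\partial^{m-1}f$ is uniformly Lipschitz in $z$. Differentiating (4) gives
$$\partial_\tau g=\partial_\alpha(A^{\alpha\beta}\partial_\beta g)+F. \tag{13}$$
Here $A$ is continuous and equals $A_0$ at $(0,z_0)$. The term $F$ is bounded, because it involves only derivatives of $f$ of order at most $m$.

*A bounded quantity.* Define
$$\Theta_j(\tau)=N_jr_j^{-d-2}\int\chi_j\sin(N_j\varphi)\,a\cdot g\,dz .$$
One integration by parts gives
$$r_j^{-d-2}\int(\partial_\beta\chi_j)\cos(N_j\varphi)\,g\,dz=O\big(N_j^{-1}r_j^{-2}\big)=o(1). \tag{14}$$
We also have $\Theta_j=r_j^{-d-2}\int\cos(N_j\varphi)\,\partial(\chi_j\,a\cdot g)\,dz$. By (14) and the Lipschitz bound, $\Theta_j$ is bounded uniformly in $j$ and $\tau$.

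At $\tau=0$, the smooth model contributes $O(N_j^{-1}r_j^{-2})$ to $\Theta_j$, by two integrations by parts. The contribution of $\phi$ then gives $\Theta_j(0)\to\frac\delta2\int\chi^2$.

*Its growth.* Fix $s>0$ and test (13) against $\chi_ja\sin(N_j\varphi)$. Uniformly for almost every $\tau\le s/N_j^2$, continuity of $A$ yields
$$\Theta_j'=-N_j^2r_j^{-d-2}\int\chi_j\cos(N_j\varphi)\,\varphi_\alpha\,a^\top A_0^{\alpha\beta}\partial_\beta g\,dz+o(N_j^2).$$
Integrating by parts and using (14) turns this into $\Theta_j'=N_j^2(\lambda\Theta_j+o(1))$. Hence
$$\Theta_j(s/N_j^2)\to\frac\delta2\exp(\lambda s)\int\chi^2 .$$
For large $s$, this contradicts the uniform bound. ∎

## B Proofs for the Constructions

### B.1 Theorem 3

Under any law of $\xi$ with mean $v$, the variances cancel and
$$\bar\ell_{\det}=\det J\,\big(|J^{-1}p+v|^2-|e|^2\big).$$
At $p=-Jv$, the gradient in $(p,J)$ is $(0,-|e|^2\det J\,J^{-\top})$. So the loss is debiased. Its residual weight $2\det J\,J^{-\top}J^{-1}$ is positive definite.

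Put $\varrho=\det J$ and $\pi=\operatorname{adj}(J)p$. Then
$$\bar\ell_{\det}=\Gamma(\varrho,\pi):=\frac{|\pi+\varrho v|^2}{\varrho}-\varrho|e|^2,$$
and $\Gamma$ is convex on $\varrho>0$. If $d=1$, then $(\varrho,\pi)=(J,p)$, which proves convexity.

For $d\ge2$, Cramer's rule shows that the entries of $\mathcal M=(\varrho,\pi)$ are, up to sign, the $d\times d$ minors of $Z$. The chain rule and convexity of $\Gamma$ give
$$Q(h)\ge\int\omega\,\Gamma'(\mathcal M)\cdot\frac{d^2}{ds^2}\Big|_{s=0}\mathcal M(Z+s\nabla h)\,dz .$$
By Laplace expansion, the integrand is a linear combination, with smooth coefficients, of the $2\times2$ minors
$$\partial_\alpha h_i\,\partial_\beta h_j-\partial_\beta h_i\,\partial_\alpha h_j=\partial_\alpha(h_i\,\partial_\beta h_j)-\partial_\beta(h_i\,\partial_\alpha h_j).$$
One integration by parts gives $Q(h)\ge-C_f\|h\|\,\|\nabla h\|$, and so $\kappa(N)\le C_fN$. ∎

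### B.2 Theorem 4

When $e=0$, we have $G_+(f,h)=2\langle Df,Dh\rangle$. The first identity in (6) follows from $Df^*=0$. The second follows from bilinearity and
$$G_+(h,h)=2\langle Dh+Eh,\hat Dh\rangle=2\|\hat Dh\|^2 .$$

**Part (a).** By (6), the parameters follow
$$\dot\theta=-A_\tau\theta-\exp(-4\tau)\,b,\qquad b_i=2\langle(u-t)E_0^*E_0f^*,\phi_i\rangle,$$
where $\theta^\top A_\tau\theta\ge0$ for all $\theta$. Bessel's inequality gives $|b|\le2M$. Thus $\frac d{d\tau}|\theta|\le2M\exp(-4\tau)$ almost everywhere, which integrates to the stated bound.

As $\tau\to\infty$, $A_\tau$ tends to twice the Gram matrix of the functions $D[(u-t)\phi_i]$. A compactly supported $h$ with $Dh=0$ is constant along trajectories and hence zero. So this Gram matrix is positive definite. For large $\tau$ and some $c>0$,
$$\frac d{d\tau}|\theta|\le-c|\theta|+2M\exp(-4\tau),$$
and therefore $\theta_\tau\to0$.

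**Part (b).** Choose a countable family in $C_c^\infty(\mathcal O;\mathbb R^d)$ that approximates every test function in $C^2$, with the supports of each approximating sequence in a common compact set. Orthonormalize it to obtain $(\phi_i)$.

Apply (a) to the first $n$ functions, starting from the projection of $\tilde f_0-\tilde f^*$. The bound is independent of $n$. Hence a subsequence of the errors converges weak-$*$ in $L^\infty((0,\infty);L^2(\omega))$ to a limit obeying the same bound.

The equation is linear with smooth coefficients. After moving all derivatives onto the test function, we may pass to the limit against $\chi(\tau)\phi_i(z)$ for every $i$ and every $\chi\in C_c^\infty([0,\infty))$. By density, the limit is a weak solution with the required initial value. ∎
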